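# A Finite-Sample Fisher Information for Adaptive Estimation of Location with Symmetric Unimodal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the error density $f$ of a location model is symmetric and has finite Fisher information, not knowing it costs nothing asymptotically. This can fail at a given sample size, or when the information is infinite. We determine the attainable accuracy for every symmetric unimodal $f$, up to a logarithmic factor in the sample size. Let $w_m(x)$ be the smallest scale at which $m$ observations reveal that $f$ is not flat near $x$, and put $\mathcal I_m(f)=\frac{27}{8}\int w_m^{-3}$. One estimator, which minimizes a cross-entropy of the residuals and does not know $f$, has error $O(\mathcal I_m^{-1/2})$ with high probability, for $m$ of order $n/\log n$. Conversely, for $m$ of order $n$, no estimator improves on the order $\mathcal I_m^{-1/2}$ uniformly over the bi-Lipschitz deformations of $f$ with any fixed distortion. The logarithm cannot be removed from the upper bound. It follows that the worst-case price of not knowing a symmetric unimodal density is a factor $n^{1/6}$, up to logarithms. The estimator is also asymptotically efficient for every symmetric density with finite Fisher information.

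**Keywords:** adaptive estimation, entropy, Fisher information, instance optimality, semi-parametric models, unimodality

## 1 Adaptive location estimation beyond finite Fisher information: problem statement

We observe
$$Y_i=\bar\theta+\varepsilon_i,\qquad i=1,\dots,2n, \tag{1}$$
where $n\ge2$, $\bar\theta\in\mathbb R$, and the errors are i.i.d. with an unknown even density $f$. We write $u=\sqrt f$, and $F(J)=\int_Jf$ for an interval $J$. The Fisher information is $\mathcal I(f)=4\int (u')^2$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\|\cdot\|$ is the norm of $L^2(\mathbb R)$.

Stein [12] asked whether $\bar\theta$ can be estimated as accurately as if $f$ were known. When $\mathcal I(f)<\infty$ the asymptotic answer is yes [13, 1, 2]. Wolsztynski, Thierry and Pronzato [17] approach the question by minimizing a kernel estimate of the entropy of the symmetrized residuals, whose population version has curvature $\mathcal I(f)$ at $\bar\theta$. For smooth positive densities they prove consistency and convergence of the curvature. They also suggest dual criteria, which avoid smoothing the empirical distribution.

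This theory does not say how much of the curvature can be exploited with a given number of observations, in particular when the curvature is infinite. For known $f$, the natural benchmark is the two-point modulus
$$\omega_f(\epsilon)=\sup\{t\ge0:\ \|u-u(\cdot-t)\|^2\le\epsilon\}.$$
No estimator beats the order $\omega_f(c/n)$. For known unimodal $f$, the order $\omega_f(C\log n/n)$ is attained [4, Theorem 1.6].

For unknown $f$, Gupta, Lee and Price [6] attain the information of a smoothed version of $f$, and Kao, Xu and Zhang [10] exploit the edges of a bounded support. Compton and Valiant [4] attain the two-point modulus, up to logarithms, for mixtures of a bounded number of centred symmetric log-concave densities. Wang and Gao [16] obtain instance-optimal estimators under shape restrictions of log-concave type. However, for general symmetric unimodal densities the two-point modulus is unattainable, even with $n$ replaced by about $n^{9/10}$ [4, Theorem 1.5]. To our knowledge, the correct benchmark for this class has not been identified.

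We identify it here. Section 2 defines a finite-sample information and the estimator. Section 3 states upper and lower bounds in terms of this information, and their consequences. Section 4 discusses the scope of the results. Proofs are in the Appendix.

## 2 Estimation by minimizing a cross-entropy of the residuals

### 2.1 The information in the true density

The entropy of the symmetrized residuals $\pm(Y_i-\theta)$, when finite, has a dual form: it is the minimum of $\mathsf E\,R(Y_i-\theta)$ over even densities $e^{-R}$. Put $\psi=R'$. At $\bar\theta$ this cross-entropy has curvature $\mathsf E\psi'(\varepsilon)$, and its empirical slope has variance proportional to $\mathsf E\psi^2(\varepsilon)$. If $\mathcal I(f)<\infty$ and $\rho=-f'/f$, then for compactly supported Lipschitz $\psi$,
$$\mathsf E[2\psi'(\varepsilon)-\psi^2(\varepsilon)]=\mathcal I(f)-\mathsf E[\psi(\varepsilon)-\rho(\varepsilon)]^2 . \tag{2}$$
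This is Huber's variational description of the information [7]. With finitely many observations, $\psi$ can follow only those features of $f$ that the data reveal. To describe them, let
$$\Omega(x,w)=\max\Big\{\big(\sqrt{F(J)}-\sqrt{F(J')}\big)^2:\ J,J'\subset[x-w,x+w]\text{ intervals of equal length}\Big\}.$$
For real $m>1$, define the *resolution*, the *information* and the *rate* by
$$w_m(x)=\min\{w:\Omega(x,w)\ge1/m\},\qquad \mathcal I_m(f)=\frac{27}8\int_{\mathbb R}\frac{dx}{w_m(x)^3},\qquad r_m(f)=\mathcal I_m(f)^{-1/2}. \tag{3}$$
We set $r_m=\infty$ for $m\le1$. Thus $w_m(x)$ is the smallest radius within which two intervals of equal length have expected counts, out of $m$, that differ by about a standard deviation.

Three examples illustrate the definition.

- If $\mathcal I(f)<\infty$, then $\mathcal I_m(f)\sim m\,\mathcal I(f)$, by Theorem 4. This explains the constant in (3).
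- For the uniform density on $[-1,1]$, $w_m(x)\asymp m^{-1}+\big||x|-1\big|$, so $r_m\asymp1/m$.
- Let $u(x)$ be proportional to one minus the Cantor function at $|x|$, and $d=\log2/\log3$. Then $w_m(x)$ is of order $m^{-1/(1+2d)}$ plus the distance from $|x|$ to the Cantor set. Hence $r_m\asymp m^{-(2+d)/(2+4d)}\approx m^{-0.58}$, whereas $\omega_f(1/m)\asymp m^{-1/(1+d)}\approx m^{-0.61}$.

### 2.2 Choosing the criterion from the data

Let $P$ be the law of $Y_i$, and let $P_n,P_n'$ be the empirical measures of the two halves of the sample. Fix $\delta\in(0,1/2]$ and put
$$s^2=\frac4n\big[2\log(2n+1)+\log(32/\delta)\big].$$
Let $\mathcal Q$ be the set of probability measures $Q$ such that $|\sqrt{Q(J)}-\sqrt{P_n(J)}|\le2s$ for all intervals $J$. Let $\Theta_0$ be the closed convex hull of
$$\Big\{\theta:\ \big|\sqrt{P_n(J)}-\sqrt{P_n(2\theta-J)}\big|\le3s\ \text{ for all intervals }J\Big\}. \tag{4}$$

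Let $\Psi$ be the countable set of odd, continuous, compactly supported, piecewise linear functions with finitely many nodes, whose nodes and nodal values are rational. For $\psi\in\Psi$, with right derivative $\psi'$, define
$$D(\psi)=\inf_{Q\in\mathcal Q,\,\theta\in\Theta_0}\int\psi'(y-\theta)\,Q(dy),\qquad S(\psi)=\sup_{Q\in\mathcal Q,\,\theta\in\Theta_0}\int\psi^2(y-\theta)\,Q(dy),$$
and $\Gamma(\psi)=2D(\psi)-S(\psi)$. This is a lower confidence bound for the left-hand side of (2).

We have $\Gamma(0)=0$. Also $\sup\Gamma<\infty$ almost surely, because $\mathcal Q$ contains a slightly smoothed version of $P_n$ with finite Fisher information. Let $\hat\psi$ be the first element, in a fixed enumeration of $\Psi$, with $\Gamma(\hat\psi)\ge(1-1/n)\sup\Gamma$. Let $\hat R$ be a primitive of $\hat\psi$. We define $\hat\theta^{(1)}$ as the smallest minimizer over $\Theta_0$ of
$$\hat H_n(\theta)=\frac1n\sum_{i=n+1}^{2n}\hat R(Y_i-\theta), \tag{5}$$
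and attach to it the radius
$$\hat\Delta^{(1)}=\min\Big\{|\Theta_0|,\ \big[2\log(8/\delta)/(n\Gamma(\hat\psi))\big]^{1/2}\Big\}.$$
If $\Theta_0$ is empty or unbounded, we take $\hat\theta^{(1)}=Y_1$ and $\hat\Delta^{(1)}=\infty$. All these quantities are universally measurable.

Exchanging the two halves gives $\hat\theta^{(2)}$ and $\hat\Delta^{(2)}$. The final estimator and its radius are
$$\hat\theta=\tfrac12\big(\hat\theta^{(1)}+\hat\theta^{(2)}\big),\qquad\hat\Delta=\tfrac12\big(\hat\Delta^{(1)}+\hat\Delta^{(2)}\big). \tag{6}$$

The interval tests in (4) are those of [4]. Lower confidence bounds for the Fisher information go back to Donoho [5], and exchanging the halves is Schick's device [11].

## 3 Optimal estimation of location

### 3.1 Assumptions and benchmark

**Conditions F**

**F0** $f$ is an even probability density.

**F1** $f$ is nonincreasing on $(0,\infty)$.

**F2** $u$ is absolutely continuous and $\mathcal I(f)<\infty$.

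Under **F0** and **F1** the density may be unbounded, discontinuous or compactly supported. No moment is assumed.

A lower bound for adaptation must withhold something about $f$. For $\eta\in(0,1]$, let $\mathcal W_\eta(f)$ be the set of densities proportional to $f\circ\varphi^{-1}$, where $\varphi$ is odd and
$$(1+\eta)^{-1}\le\frac{\varphi(y)-\varphi(x)}{y-x}\le1+\eta\qquad\text{for all }x<y .$$
A statistician who is given this class knows $f$ up to a slight deformation of the axis. The class does not depend on $n$. Its members inherit **F0** and **F1**, and their Fisher information is within a factor 4 of $\mathcal I(f)$. Deformations play here the role that relabellings play in instance-optimal learning of discrete laws [14].

Write $\mathsf P_{g,\theta}$ for the law of (1) with error density $g$ and location $\theta$. Our benchmark $\mathcal R_n(f,\eta)$ is the infimum of the $t$ for which some estimator $\theta^*$, allowed to depend on $f$ and $\eta$, satisfies
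$$\sup_{g\in\mathcal W_\eta(f),\ \theta\in\mathbb R}\mathsf P_{g,\theta}(|\theta^*-\theta|\ge t)<1/3 .$$

### 3.2 Three steps towards optimality

A) The set $\Theta_0$ locates $\bar\theta$ to within the finest resolution $w_*=\inf_xw_m(x)$.

B) Each visible drop of $f$, of width $w$, is seen on both sides of $\bar\theta$ and locates it to within $w$. The criterion (5) combines all the drops, and their precisions $w^{-2}$ add up to the order $\mathcal I_m(f)$.

C) If the position of a drop is unknown to within $w$, it carries information $O(w^{-2})$, even when it is a discontinuity.

Step (C) is the main point, and Lemma 2 proves it from monotonicity alone. Staircases with random steps already serve as hard instances in [4], where their mixture is shown to be indistinguishable from a smooth density. We instead bound the distance between the mixture and its own translates, which gives the correct order for every $f$.

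### 3.3 Main results

**Theorem 1** *Under **F0**, there is an event of probability at least $1-\delta$ on which $|\hat\theta-\bar\theta|\le\hat\Delta$. If **F1** also holds, then on this event*
$$\hat\Delta\le C\,r_m(f),\qquad m=(20s)^{-2}\ge\frac{cn}{\log(n/\delta)} .$$

**Theorem 2** *For each $\eta\in(0,1]$ there are positive constants $c_\eta,K_\eta$ such that, for every $f$ satisfying **F0** and **F1**, every $n$ and every estimator $\theta^*$,*
$$\sup_{g\in\mathcal W_\eta(f),\ \theta\in\mathbb R}\mathsf P_{g,\theta}\big(|\theta^*-\theta|\ge c_\eta\,r_{K_\eta n}(f)\big)\ge1/3 .$$

The rate is stable under deformations, by (8) in Appendix A. The two theorems therefore give the following.

**Corollary 1** *For every $f$ satisfying **F0** and **F1**, every $\eta\in(0,1]$ and every $n\ge4$,*
$$c_\eta\,r_{K_\eta n}(f)\ \le\ \mathcal R_n(f,\eta)\ \le\ C\,r_{cn/\log n}(f).$$
*The upper bound is attained for all such $f$ and $\eta$ by the single estimator (6) with $\delta=1/n$.*

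The next theorem compares this rate with what is possible when $f$ is known.

**Theorem 3**

*a. Under **F0** and **F1**, $\;r_m(f)\le10\,m^{1/6}\,\omega_f(C\log m/m)$ for all $m\ge2$.*

*b. Let $q=\lceil n^{1/3}\rceil$, and let $\sqrt{f_n(x)}$ be proportional to $\lceil q(1-|x|)\rceil$ on $(-1,1)$ and zero elsewhere. Then $\mathcal R_n(f_n,\eta)\ge c'_\eta n^{-1/2}$, with $c'_\eta>0$ depending only on $\eta$. On the other hand, $\omega_g(\epsilon)\le4q\epsilon$ for all $g\in\mathcal W_1(f_n)$ and $\epsilon<1/(8q^2)$.*

*c. For every large $n$ there is an $f$ satisfying **F0** and **F1** with $r_m(f)\le\log n/n$ at $m=220\,n/\log n$, but for which every estimator, even one that knows $f$, satisfies $\sup_\theta\mathsf P_{f,\theta}(|\theta^*-\theta|\ge cn^{-1/2})\ge1/3$.*

In (b), a statistician who knows $g$ attains the order $n^{-2/3}\log n$, by [4, Theorem 1.6]. So (a) and (b) show that the worst-case price of adaptation is $n^{1/6}$, up to logarithms. Part (c) shows that the order of $m$ in Theorem 1 cannot be increased.

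Finally, nothing is lost in the regular case. The efficiency stated below is Stone's property [13], and is new only in that it holds for the estimator of Theorem 1.

**Theorem 4** *Under **F0** and **F2**, $\mathcal I_m(f)/m\to\mathcal I(f)$ as $m\to\infty$. With $\delta=1/n$, $\sqrt{2n}\,(\hat\theta-\bar\theta)$ converges in distribution to $\mathcal N(0,1/\mathcal I(f))$.*

## 4 Conclusion and extensions

For symmetric unimodal errors, $\mathcal I_m(f)$ plays the role of the sample's Fisher information when $f$ must be learned from the data. It agrees with the classical information in the regular limit, and it remains finite and meaningful for singular densities.

The estimator uses the dual form of the entropy and two stages. We make no claim about the direct kernel estimator of [17], nor about the cost of computing $\hat\psi$. The constants have not been optimized. For log-concave densities we do not claim to improve on [16].

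Unimodality is not needed for the confidence interval $\hat\theta\pm\hat\Delta$ or for efficiency, but both bounds in Corollary 1 use it. Without it, oscillations that are individually invisible may be matched collectively between the two sides of $\bar\theta$, and the rate should involve further terms. That case and the extension to regression remain open.

## Appendix

### Appendix A: elementary properties and inequalities

*The resolution.* The function $\Omega(x,\cdot)$ is continuous and nondecreasing from $0$ to its limit $1$. Hence $\Omega(x,w)\le1/m$ for $w\le w_m(x)$, with equality at $w=w_m(x)$.

Since $\Omega$ increases under inclusion of intervals, the even function $w_m$ is 1-Lipschitz. Since $\Omega(x,w)\le F([x-w,x+w])$, we have $w_*>0$, and $w_m$ grows linearly at infinity. So $0<\mathcal I_m<\infty$, and $r_m$ is nonincreasing in $m$. Integrating the Lipschitz bound around a minimizer of $w_m$ gives
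$$r_m(f)\le w_* . \tag{7}$$

Assume **F0** and **F1** in the next three paragraphs.

*Deformations.* For $g=\kappa f\circ\varphi^{-1}\in\mathcal W_1(f)$, where necessarily $\kappa\ge1/2$,
$$r_{16m}(g)\le21\,r_m(f). \tag{8}$$
To see this, take $x\ge0$, $w=w_m(x)$ and $b=u(x+w)$. On $[x-w,x+w]$ we have $f\ge b^2$. Some subinterval $J$ therefore satisfies $\Phi(G,M)\ge m^{-1/2}$, where
$$G=\int_J(f-b^2),\qquad M=b^2|J|,\qquad\Phi(G,M)=\sqrt{M+G}-\sqrt M=\frac G{\sqrt{M+G}+\sqrt M}.$$
Compare $\varphi(J)$ with the interval of the same length that starts at $\varphi(x+w)$. Both lie within $6w$ of $\varphi(x)$. The square roots of their masses under $g$ differ by at least $\sqrt\kappa\,\Phi(G/2,2M)\ge m^{-1/2}/4$. So the resolution of $g$ at level $16m$ is at most $6w$ at $\varphi(x)$. A change of variables gives $\mathcal I_{16m}(g)\ge\mathcal I_m(f)/432$, which proves (8).

*A grid.* Put $r=r_m(f)$ and $\tilde w(x)=\min\{w_m(x),x\}$, and define
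$$x_1=r,\qquad\ell_j=\tilde w(x_j)/10,\qquad x_{j+1}=x_j+\ell_j .$$
The function $\tilde w$ is 1-Lipschitz, so $\tilde w\le11\ell_j$ on $[x_j,x_{j+1}]$. With (7), this gives
$$\ell_j\ge\frac r{10},\qquad0.9\le\frac{\ell_{j+1}}{\ell_j}\le1.1,\qquad\sum_j\ell_j^{-2}\le C\int_r^\infty\tilde w^{-3}\le Cr^{-2}. \tag{9}$$
Let $a_j=u(x_j-5\ell_j)-u(x_j+5\ell_j)$. Comparing the intervals $[x_j-10\ell_j,x_j-5\ell_j]$ and $[x_j+5\ell_j,x_j+10\ell_j]$ yields
$$5\ell_ja_j^2\le1/m. \tag{10}$$

*The central peak.* Let $b=u(r)$ and $f_1=(f-b^2)_+$, which vanishes outside $[-r,r]$. For $0<y\le r$, comparing $[0,y]$ with $[r,r+y]$ gives $\sqrt{F([0,y])}\le b\sqrt y+m^{-1/2}$. Hence $\int_0^yf_1\le2b\sqrt{y/m}+1/m$. Put $y_0=\min\{r,1/(mb^2)\}$. Since $f_1$ is nonincreasing on $(0,\infty)$,
$$\int_{|x|\le y_0}f_1\le\frac6m,\qquad f_1(x)\le\frac{3b}{\sqrt{m|x|}}\quad\text{for }y_0<|x|\le r. \tag{11}$$

*Poisson processes.* Write $d_H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. This quantity is jointly convex and subadditive over countable products, and $d_H$ dominates the total variation distance.

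On a bounded set $\mathcal S$, the Poisson process with intensity $\nu$ has density $p_\nu=e^{|\mathcal S|-\int\nu}\prod_i\nu(y_i)$ with respect to the process of unit rate. We use the standard formulas
$$d_H^2(p_\nu,p_{\nu'})\le\int(\sqrt\nu-\sqrt{\nu'})^2,\qquad\int\frac{p_\nu p_{\nu'}}{p_{\bar\nu}}=\exp\int\frac{(\nu-\bar\nu)(\nu'-\bar\nu)}{\bar\nu}. \tag{12}$$
In the second, $\nu$ and $\nu'$ vanish wherever $\bar\nu$ does, and $0/0=0$. The first also holds for integrable intensities on $\mathbb R$.

### Appendix B: two lemmas

**Lemma 1** (relative Vapnik–Chervonenkis inequality; [3, Theorem 5.1]) *For $n$ i.i.d. real observations and any $t>0$, each of the events*
$$\sup_J\frac{P(J)-P_n(J)}{\sqrt{P(J)}}>t,\qquad\sup_J\frac{P_n(J)-P(J)}{\sqrt{P_n(J)}}>t,$$
*with suprema over intervals, has probability at most $4(2n+1)^2e^{-nt^2/4}$.*

Consequently, with probability at least $1-\delta/2$, the following event holds:
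$$\mathcal E=\Big\{\big|\sqrt{P_n(J)}-\sqrt{P(J)}\big|\le s\ \text{ and }\ \big|\sqrt{P'_n(J)}-\sqrt{P(J)}\big|\le s\ \text{ for all }J\Big\}.$$

The next lemma requires no continuity in the parameter. Its proof bounds a mixture from below by Jensen's inequality, as is done for Gaussian mixtures in [18].

**Lemma 2** *Let $(\lambda_v)$ and $(\mu_v)$, $v\in[0,2]$, be families of integrable intensities on two disjoint bounded sets. Suppose that they are pointwise nondecreasing in $v$, and that*
$$\int(\sqrt{\lambda_2}-\sqrt{\lambda_0})^2+\int(\sqrt{\mu_2}-\sqrt{\mu_0})^2\le1 .$$
*Let $V$ have density $\pi(v)=3(1-v)^2$ on $[0,1]$. For $\tau\in[0,1]$, let $q_\tau$ be the density of the process that, given $V$, is Poisson with intensity $\lambda_V+\mu_{V+\tau}$. Then $d_H^2(q_\tau,q_0)\le C\tau^2$.*

**Proof.** Write $p_{v,v'}$ for the density with intensity $\lambda_v+\mu_{v'}$. For each $k\ge0$ with $\tau\le2^{-k-2}$, set
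$$L_k=[1-2^{-k},1-2^{-k-1}),\qquad v_k=1-2^{-k-2},\qquad G_k=\int_{L_k}\pi(v)(p_{v,v+\tau}-p_{v,v})\,dv .$$
Note that $v+\tau\le v_k$ for $v\in L_k$.

*a) A lower bound for $q_0$.* Let $\bar\lambda,\bar\mu$ be the pointwise geometric means of $\lambda_V,\mu_V$ given $V\ge v_k$. Let $\bar p$ be the density with intensity $\bar\lambda+\bar\mu$.

For a variable $X$ with values in $[a,a']$, the arithmetic mean exceeds the geometric mean by at most $(\sqrt{a'}-\sqrt a)^2$. This is clear if $a=0$. Otherwise $X+aa'/X\le a+a'$, so the harmonic mean $h$ satisfies
$$\mathsf EX-h\le a+a'-aa'/h-h\le(\sqrt{a'}-\sqrt a)^2,$$
and the geometric mean is at least $h$. Jensen's inequality now gives
$$q_0\ge\mathsf P(V\ge v_k)\exp\mathsf E[\log p_{V,V}\mid V\ge v_k]\ge e^{-1}2^{-3(k+2)}\,\bar p. \tag{13}$$

*b) The norm of $G_k$.* For $v,v'\le v_k$ let
$$A(v,v')=\int\frac{(\bar\lambda-\lambda_v)(\bar\lambda-\lambda_{v'})}{\bar\lambda},\qquad B(v,v')=\int\frac{(\bar\mu-\mu_v)(\bar\mu-\mu_{v'})}{\bar\mu}.$$
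The factors in the numerators are nonnegative and nonincreasing in $v$ and $v'$. Both $A$ and $B$ lie in $[0,4]$, because $(\bar\lambda-\lambda_0)^2/\bar\lambda\le4(\sqrt{\lambda_2}-\sqrt{\lambda_0})^2$, and likewise for $\mu$. By (12),
$$\int\frac{G_k^2}{\bar p}=\iint_{L_k^2}\pi(v)\pi(v')\,e^{A(v,v')}E(v,v')\,dv\,dv',$$
where
$$E(v,v')=e^{B(v,v')}-e^{B(v+\tau,v')}-e^{B(v,v'+\tau)}+e^{B(v+\tau,v'+\tau)}.$$

By monotonicity of the factors,
$$B(v,v')-B(v+\tau,v')\ \ge\ B(v,v'+\tau)-B(v+\tau,v'+\tau)\ \ge\ 0,$$
and $B(v+\tau,v')\ge B(v+\tau,v'+\tau)$. Since the exponential is increasing and convex, $E\ge0$. We may therefore replace $\pi(v)\pi(v')e^A$ by its upper bound $9e^416^{-k}$.

The remaining integral telescopes. For any bounded measurable $\chi$,
$$\int_a^{a'}[\chi(v+\tau)-\chi(v)]\,dv=\int_0^\tau[\chi(a'+\sigma)-\chi(a+\sigma)]\,d\sigma .$$
Applying this in both variables gives $\iint_{L_k^2}E\le2e^4\tau^2$. Together with (13), we obtain $\int G_k^2/q_0\le C2^{-k}\tau^2$.

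*c) Summation.* The function $\tilde q=q_0+\sum_kG_k$ is a probability density. By Minkowski's inequality,
$$d_H(\tilde q,q_0)\le\sum_k\Big(\int G_k^2/q_0\Big)^{1/2}\le C\tau .$$
The values of $V$ not covered by the $L_k$ exceed $1-4\tau$, and so have probability at most $64\tau^3$. Hence $d_H^2(\tilde q,q_\tau)\le\int|\tilde q-q_\tau|\le128\tau^3$. ∎

### Appendix C: proofs of Theorems 1 to 4

**Proof of Theorem 1.** By symmetry between the halves and averaging, it suffices to treat $\hat\theta^{(1)}$ on $\mathcal E$, with an additional failure probability $\delta/4$.

*a) Coverage.* On $\mathcal E$ we have $\bar\theta\in\Theta_0$ and $P,P_n'\in\mathcal Q$. Moreover,
$$\big|\sqrt{Q(J)}-\sqrt{P(J)}\big|\le3s\qquad\text{for all }Q\in\mathcal Q\text{ and all }J. \tag{14}$$
We may assume that $\Theta_0$ is bounded, since otherwise $\hat\Delta^{(1)}=\infty$. The error is then at most $|\Theta_0|$.

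Given the first half of the sample and all the $|\varepsilon_i|$, the signs of the errors in the second half are independent and symmetric. Since $\hat\psi$ is odd, Hoeffding's inequality gives, with probability at least $1-\delta/4$,
$$\hat H_n'(\bar\theta)^2\le\frac{2\log(8/\delta)}n\int\hat\psi^2(y-\bar\theta)\,P_n'(dy).$$
On $\mathcal E$ the last integral is at most $S(\hat\psi)$, and $\hat H_n''\ge D(\hat\psi)$ almost everywhere on $\Theta_0$. If $\Gamma(\hat\psi)>0$, then $D(\hat\psi)>0$, and strong convexity gives $|\hat\theta^{(1)}-\bar\theta|\le|\hat H_n'(\bar\theta)|/D(\hat\psi)$. Since $D^2\ge S(2D-S)$, the error is at most $\hat\Delta^{(1)}$.

From now on assume **F1**, $\mathcal E$ and $m>1$. Write $w(\cdot)=w_m(\cdot)$, and recall that $m^{-1/2}=20s$.

*b) Localization.* Let $\theta$ belong to the set (4), and put $t=2|\theta-\bar\theta|$. By the symmetry of $f$,
$$\big|\sqrt{F(J)}-\sqrt{F(J+t)}\big|\le5s\qquad\text{for all }J. \tag{15}$$
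Fix $x\ge0$. There are intervals $J,J'\subset[x-w(x),x+w(x)]$ of equal length with $\sqrt{F(J)}-\sqrt{F(J')}=20s$. If $t\ge w(x)$, then $J+2t\subset[x+w(x),\infty)$, so $F(J+2t)\le F(J')$. Two applications of (15) would give $20s\le10s$. Therefore
$$\Theta_0\subset[\bar\theta-w_*/2,\ \bar\theta+w_*/2]. \tag{16}$$

*c) Disjoint windows that carry the information.* Call $x\ge0$ *good* if $w(y)\ge w(x)/2$ whenever $|y-x|\le8w(x)$. Its window is $[x-4w(x),x+4w(x)]$. If the windows of two good points meet, their resolutions are within a factor 2 of each other.

Choose a maximal family $(\xi_j)$ of good points with disjoint windows, and put $h_j=w(\xi_j)$. The family is finite, since each window has mass at least $1/m$.

From a point $x\ge0$ that is not good, we can move by at most $8w(x)$ to a point where $w$ is less than half as large. The new point may be taken nonnegative, because $w$ is even. Since $w_*>0$, repeating this ends at a good point $x'$ with $w(x')\le w(x)$ and $|x-x'|\le16w(x)$. By maximality, the window of $x'$ meets that of some $\xi_j$. Thus for every $x\ge0$ there is a $j$ with
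$$w(x)\ge\max\{h_j/2,\ |x-\xi_j|/28\}.$$
Integration gives $\mathcal I_m\le C\sum_jh_j^{-2}$. At most one window contains $0$. Writing $\sum'$ for the sum over the others,
$$\mathcal I_m(f)\le C\Big(w_*^{-2}+{\sum_j}'h_j^{-2}\Big). \tag{17}$$

*d) A test function for each window.* Take a window contained in $(0,\infty)$, and drop the index $j$. Choose intervals
$$J_1\subset[\xi-3h,\xi-3h/2],\qquad J_2\subset[\xi+3h/2,\xi+3h],$$
with rational endpoints and a common length $\ell\in[h,3h/2]$. Let $\psi\in\Psi$ rise linearly from 0 to 1 on $J_1$, equal 1 between $J_1$ and $J_2$, fall linearly to 0 on $J_2$, and vanish elsewhere on $(0,\infty)$.

Put $\alpha=\sqrt\ell\,u(\xi-h)$ and $\beta=\sqrt\ell\,u(\xi+h)$. We have
$$20s=\sqrt{\Omega(\xi,h)}\le\sqrt{2h}\,[u(\xi-h)-u(\xi+h)],$$
so $\alpha-\beta\ge14s$. Let $Q\in\mathcal Q$ and $\theta\in\Theta_0$. By (14), (16) and monotonicity, $Q(\theta\pm J_1)\ge(\alpha-3s)^2$ and $Q(\theta\pm J_2)\le(\beta+3s)^2$. Hence
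$$D(\psi)\ge\frac2\ell(\alpha-\beta-6s)(\alpha+\beta)\ge\frac{10s\alpha}h .$$

To bound $S(\psi)$, split the window into 16 cells of length $h/2$. Since $\xi$ is good, the values of $\sqrt F$ on two adjacent cells differ by at most $20s$. The value on the last cell is at most $\alpha$, so every value is at most $\alpha+300s\le C\alpha$. The positive part of the support of $\psi$ stays inside the window when shifted by at most $h/2$. By (14), $S(\psi)\le C_1\alpha^2$ for a universal $C_1$.

*e) Combination.* The functions $\psi_j$ just constructed have disjoint supports. For rational $c_j\ge0$, therefore,
$$\Gamma\Big({\sum_j}'c_j\psi_j\Big)\ge{\sum_j}'\Big(\frac{20c_js\alpha_j}{h_j}-C_1c_j^2\alpha_j^2\Big).$$
Taking $c_j$ close to $10s/(C_1\alpha_jh_j)$ shows that $\Gamma(\hat\psi)\ge cs^2\sum'h_j^{-2}$. Now $ns^2\ge\log(8/\delta)$ and $|\Theta_0|\le w_*$. So (17) gives $(\hat\Delta^{(1)})^{-2}\ge c\,\mathcal I_m(f)$. ∎

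**Proof of Theorem 2.** Let $m=Kn$ and $N=200n$. We use the grid and the central peak of Appendix A. Put $T=\gamma\eta r$. The constants $\gamma\le1/100$ and $K\ge400$ will be chosen at the end.

*a) The prior.* Let $V_2,V_3,\dots$ be independent with the density $\pi$ of Lemma 2. Let $\varphi$ be odd, equal to the identity on $[0,r]$, and linear between grid points, with
$$\varphi(x_j)=x_j+\eta\ell_jV_j/10,\qquad j\ge2 .$$
By (9) its slopes lie in $[1-0.1\eta,1+0.11\eta]$, so it defines an element of $\mathcal W_\eta(f)$.

For $|\theta|\le T$, let $\mathbf P_\theta$ be the law of the process that, given $\varphi$, is Poisson with intensity $Nf(\varphi^{-1}(\cdot-\theta))$. Its mean number of points is at least $180n$. By Chebyshev's inequality, it has at least $2n$ points with probability above $0.99$. In that case $2n$ of them, chosen at random, form a sample from the deformed density. It therefore suffices to prove the bound for this experiment with $2/5$ in place of $1/3$.

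The process is the superposition of two independent parts. The *peak* has intensity $Nf_1(\cdot-\theta)$. The *background* is determined by the knots
$$z_j^+=\varphi(x_j)+\theta,\qquad z_j^-=\varphi(x_j)-\theta .$$
Its intensity is $Nb^2$ on $[-z_1^-,z_1^+]$. On $[z_j^+,z_{j+1}^+]$ it is $Nf$ composed with the increasing affine map onto $[x_j,x_{j+1}]$. On the negative half-line it is the mirror image of the same construction with the knots $z_j^-$. This description defines a background for any two increasing sequences of positive knots.

*b) Removing $\theta$ from the background.* We move the knots with $j\ge2$ to $\varphi(x_j)$ in four steps: right and even, right and odd, left and even, left and odd.

Consider one step, and condition on the $V_j$ of the other parity. For each $j$ of the parity being moved, the region
$$[z_{j-1}^+,z_{j+1}^+]\cup[-z_{j+1}^-,-z_{j-1}^-]$$
is then fixed. The processes in these regions are independent, and the step does not affect the rest of the line.

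In each half of such a region, the intensity is pointwise nondecreasing in the position of the middle knot, because $f$ is nonincreasing. The step shifts one of the two middle knots by $|\theta|$. In units of $V_j$, this shift is
$$\tau_j=\frac{10|\theta|}{\eta\ell_j}\le\frac{10\gamma r}{\ell_j}\le1 .$$
We apply Lemma 2, with $\mu_v$ the intensity on the half being moved and $\lambda_v$ the intensity on the other half. We parametrize $\mu_v$ so that $\tau=0$ corresponds to the smaller of the two knot positions.

As $v$ ranges over $[0,2]$, each middle knot stays in $[x_j-0.1\ell_j,x_j+0.3\ell_j]$. By (9), the knots remain ordered and each half has length at most $3\ell_j$. On the region, the square root of the intensity varies by at most $\sqrt N a_j$. By (10), the sum of the two integrals in Lemma 2 is at most $6N\ell_ja_j^2\le1.2N/m\le1$.

Lemma 2, subadditivity and convexity now bound the squared Hellinger distance caused by the step by
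$$C\sum_j\tau_j^2\le C\gamma^2r^2\sum_j\ell_j^{-2}\le C\gamma^2 .$$

After the four steps, move $z_1^\pm$ to $r+T$. On each side this changes the intensity on an interval of length at most $3\ell_1$, and changes its square root by at most $\sqrt Na_1$. By (10) and (12), the squared Hellinger distance is at most $CN/m$. Denote the resulting background law by $\mathbf R$. It does not depend on $\theta$, and its intensity on $[-r-T,r+T]$ is the constant $Nb^2$.

*c) Hiding the peak.* Put $f_2=f_1\mathbf 1_{\{|x|>y_0\}}$. Let $\mathbf R_\theta$ be the law of the superposition of $\mathbf R$ and an independent Poisson process with intensity $Nf_2(\cdot-\theta)$. By (b) and the first part of (11),
$$d_{TV}(\mathbf P_\theta,\mathbf R_\theta)\le C\gamma+CK^{-1/2}\qquad\text{for }|\theta|\le T. \tag{18}$$

If $b=0$, then $f_2=0$ and $\mathbf R_\theta=\mathbf R$. Otherwise we use the second moment method [8], with a logarithmic kernel as in [9]. By (11) and (12),
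$$\log\int\frac{d\mathbf R_\theta\,d\mathbf R_{\theta'}}{d\mathbf R}\le\frac{9N}m\int_{-r}^r\frac{dx}{\sqrt{|x|\,|x+\theta-\theta'|}}\le\frac CK\log\frac{4r}{|\theta-\theta'|}.$$
Let $\mathbf R_+$ and $\mathbf R_-$ be the averages of $\mathbf R_\theta$ over $[T/2,T]$ and $[-T,-T/2]$. With $\theta,\theta'$ independent and uniform on the relevant interval,
$$\chi^2(\mathbf R_\pm,\mathbf R)\le\mathsf E\Big(\frac{4r}{|\theta-\theta'|}\Big)^{C/K}-1. \tag{19}$$
The right-hand side depends only on $\gamma\eta$ and $K$, and it tends to 0 as $K\to\infty$.

*d) Conclusion.* Define $\mathbf P_\pm$ as the corresponding averages of $\mathbf P_\theta$. Choose first $\gamma$ and then $K=K_\eta$ so that (18) and (19) give $d_{TV}(\mathbf P_\pm,\mathbf R)\le1/10$. Any test between $\mathbf P_+$ and $\mathbf P_-$ then has average error probability at least $2/5$. This applies to the test based on the sign of an estimator, and whenever that test fails the estimator errs by at least $T/2$. The theorem follows with $c_\eta=\gamma\eta/2$. ∎

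**Proof of Theorem 3.**

*a)* We use the notation of Appendix A, and take $t=rm^{-1/6}/10$. Write $u=u_0+u_1$ with $u_0=\min(u,b)$.

We have $u_1^2\le f_1$, and $u_1^2\le f_1^2/b^2$ when $b>0$. Also $r/y_0\le m$, because $rb^2\le1/2$. So (11) gives $\|u_1\|^2\le C\log m/m$, and the same bound holds for $\|u_1-u_1(\cdot-t)\|^2$.

Next, $u_0$ is the sum of the layers $\min\{u,u(x_j)\}-\min\{u,u(x_{j+1})\}$. The $j$-th layer has height $d_j=u(x_j)-u(x_{j+1})$ and total variation $2d_j$. The squared norm of its increment under a shift by $t$ is thus at most $2td_j^2$. Since $t\le\ell_j$ for all $j$, at most two increments are nonzero at almost every point. Hence
$$\|u_0-u_0(\cdot-t)\|^2\le4t\sum_jd_j^2 .$$
The indices with $x_j\ge mr$ contribute at most $f(mr)\le1/(mr)$ to the sum.

For the other indices, put $e_j=\ell_jd_j^2$, so that $e_j\le1/m$ by (10). Over a dyadic range $x_j\in[y,2y)$, Hölder's inequality gives
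$$\sum e_j^{1/3}\le\Big(\sum\ell_j\Big)^{1/3}\Big(\sum d_j\Big)^{2/3}\le\big(1.2\,yf(y)\big)^{1/3}\le1 .$$
At most $C\log m$ such ranges cover $[r,mr)$. By (9) and the Cauchy–Schwarz inequality,
$$\sum_{x_j<mr}d_j^2\le\Big(\sum_j\ell_j^{-2}\Big)^{1/2}\Big(m^{-5/3}\sum_{x_j<mr}e_j^{1/3}\Big)^{1/2}\le\frac Cr\,m^{-5/6}\sqrt{\log m}.$$
Altogether $\|u-u(\cdot-t)\|^2\le C\log m/m$, which proves (a).

*b)* The jumps of $\sqrt{f_n}$ have size $\kappa_q/q$, with $1/2\le\kappa_q^2\le3/2$. So $\Omega(x,w)\le3w(2w+1/q)^2$. At $m=K_\eta n$, the resolution is therefore at least a constant multiple of $n^{-1/3}$, the constant depending only on $\eta$. It is also at least $|x|-1$. Hence $\mathcal I_m(f_n)=O(n)$, and Theorem 2 gives the lower bound.

For $g\in\mathcal W_1(f_n)$, the function $\sqrt g$ has $q$ jumps on $(0,\infty)$, each of size at least $1/(2q)$. They are at least $1/(2q)$ away from each other and from 0. Thus
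$$\|\sqrt g-\sqrt g(\cdot-t)\|^2\ge t/(4q)\qquad\text{for }0\le t\le1/(2q).$$
The left-hand side is nondecreasing in $t\ge0$, because a convolution of even unimodal functions is unimodal. The bound on $\omega_g$ follows.

*c)* Let $f_G$ be the standard normal density. Put $\beta=\log n/(20n)$ and
$$f=(1-\beta)f_G+\tfrac12\mathbf 1_{[-\beta,\beta]}.$$
Comparing $[0,\beta]$ with $[\beta,2\beta]$ gives $\Omega(\beta,\beta)\ge\beta/11$ for large $n$. By (7), $r_m\le\beta$ at $m=11/\beta=220n/\log n$.

Consider the Poisson process with intensity $4nf(\cdot-\theta)$, for $|\theta|\le T=\gamma n^{-1/2}$. It has at least $2n$ points with probability tending to one. By (12), recentring its Gaussian part at 0 changes its law by at most $C\gamma$ in total variation.

Take that recentred part as the reference. The exponent in the second formula of (12) vanishes when $|\theta-\theta'|>2\beta$, and is at most $6n\beta=0.3\log n$ otherwise. After averaging over $[T/2,T]$ or $[-T,-T/2]$, the $\chi^2$ distance from the reference is therefore at most $(8\beta/T)\,n^{0.3}$, which tends to 0. For a small fixed $\gamma$, we conclude as in part (d) of the proof of Theorem 2. ∎

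**Proof of Theorem 4.**

*a) Limit of the information.* Let $u$ be differentiable at $x$, with $u(x)>0$. Uniformly over intervals $J\subset[x-w,x+w]$ with midpoint $y$,
$$\sqrt{F(J)}=\sqrt{|J|}\,\big[u(x)+u'(x)(y-x)+o(w)\big]\qquad\text{as }w\to0 .$$
The maximum of $\ell(2w-\ell)^2$ over $0\le\ell\le2w$ is $32w^3/27$. Hence $\Omega(x,w)/w^3\to\frac{32}{27}u'(x)^2$. The same limit holds at a point of differentiability where $u(x)=0$, since then $u'(x)=0$.

It follows that $w_m(x)^{-3}/m\to\frac{32}{27}u'(x)^2$ almost everywhere. This includes the case where $w_m(x)$ does not tend to 0, for then $\Omega(x,w)=0$ for small $w$, and $u'(x)=0$.

Let $\mathcal M$ be the Hardy–Littlewood maximal function of $u'$, which is square integrable. We have $\Omega(x,w)\le8w^3\mathcal M(x)^2$, so $w_m^{-3}/m\le8\mathcal M^2$. Dominated convergence gives $\mathcal I_m(f)/m\to4\int(u')^2=\mathcal I(f)$.

*b) Convergence of the score.* With $\delta=1/n$ we have $\mathsf P(\mathcal E)\to1$, $s\to0$ and $\sqrt n\,s\to\infty$. Work on $\mathcal E$.

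Inequality (15) does not use **F1**, and it shows that $\Theta_0$ shrinks to $\bar\theta$. On the other hand,
$$\big|\sqrt{F(J)}-\sqrt{F(J+t)}\big|\le|t|\,\|u'\|,$$
so $\Theta_0$ contains $\bar\theta\pm a/\sqrt n$ for each fixed $a$ and large $n$.

By (14), $\Gamma(\psi)$ converges to the quantity (2) for each fixed $\psi\in\Psi$. The set $\Psi$ is dense among the odd functions in $L^2(f)$, so $\Gamma(\hat\psi)\ge\mathcal I(f)-o(1)$. Taking $Q=P$ and $\theta=\bar\theta$ in the definitions of $D$ and $S$ gives
$$\Gamma(\hat\psi)\le\mathcal I(f)-\int(\hat\psi-\rho)^2f .$$
Hence $\hat\psi\to\rho$ in $L^2(f)$, in probability.

*c) Linearization.* Put $Z_n(\psi,a)=n^{-1/2}\sum_{i>n}\psi(\varepsilon_i-a/\sqrt n)$, and fix $a$. For each fixed $\psi\in\Psi$, a computation of the mean and variance gives $Z_n(\psi,a)-Z_n(\psi,0)\to-a\int\psi\rho f$ in probability. So we can choose deterministic $\psi_n\in\Psi$, tending to $\rho$ in $L^2(f)$ slowly enough that
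$$Z_n(\psi_n,a)=Z_n(\rho,0)-a\,\mathcal I(f)+o_P(1).$$

Given the first half of the sample, $Z_n(\hat\psi-\psi_n,0)$ is centred with variance $\int(\hat\psi-\psi_n)^2f$. It is therefore $o_P(1)$. Under **F2**, shifting the second half by $a/\sqrt n$ gives a contiguous sequence of laws [15, Chapters 6 and 7]. Hence $Z_n(\hat\psi-\psi_n,a)=o_P(1)$ as well, and
$$-\sqrt n\,\hat H_n'(\bar\theta+a/\sqrt n)=Z_n(\rho,0)-a\,\mathcal I(f)+o_P(1).$$

With probability tending to one, $\hat H_n'$ is strictly increasing on $\Theta_0$. The expansion is thus uniform over bounded sets of $a$, and
$$\sqrt n\,(\hat\theta^{(1)}-\bar\theta)=Z_n(\rho,0)/\mathcal I(f)+o_P(1).$$
Averaging with the corresponding expansion of $\hat\theta^{(2)}$ and applying the central limit theorem completes the proof. ∎

## References

[1] Beran, R., 1978. An efficient and robust adaptive estimator of location. Annals of Statistics 6, 292–313.

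[2] Bickel, P., 1982. On adaptive estimation. Annals of Statistics 10, 647–671.

[3] Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics 9, 323–375.

[4] Compton, S., Valiant, G., 2025. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

[5] Donoho, D., 1988. One-sided inference about functionals of a density. Annals of Statistics 16, 1390–1420.

[6] Gupta, S., Lee, J., Price, E., 2023. Finite-sample symmetric mean estimation with Fisher information rate. In: Proc. Conference on Learning Theory. arXiv:2306.16573.

[7] Huber, P., 1964. Robust estimation of a location parameter. Annals of Mathematical Statistics 35, 73–101.

[8] Ingster, Y., Suslina, I., 2003. Nonparametric Goodness-of-Fit Testing Under Gaussian Models. Springer, New York.

[9] Kahane, J.-P., 1985. Sur le chaos multiplicatif. Annales des Sciences Mathématiques du Québec 9, 105–150.

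[10] Kao, Y.-C., Xu, M., Zhang, C.-H., 2024. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. In: Proc. Conference on Learning Theory.

[11] Schick, A., 1986. On asymptotically efficient estimation in semiparametric models. Annals of Statistics 14, 1139–1151.

[12] Stein, C., 1956. Efficient nonparametric testing and estimation. In: Proc. 3rd Berkeley Symp. Math. Stat. Prob., Vol. 1, pp. 187–196.

[13] Stone, C., 1975. Adaptive maximum likelihood estimators of a location parameter. Annals of Statistics 3, 267–284.

[14] Valiant, G., Valiant, P., 2016. Instance optimal learning of discrete distributions. In: Proc. 48th ACM Symposium on Theory of Computing.

[15] van der Vaart, A., 1998. Asymptotic Statistics. Cambridge University Press.

[16] Wang, Q., Gao, C., 2026. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

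[17] Wolsztynski, E., Thierry, E., Pronzato, L., 2004. Consistency of a minimum-entropy estimator of location. Research report I3S/RR-2004-38-FR, Sophia Antipolis.

[18] Wu, Y., Yang, P., 2020. Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics 48, 1981–2007.
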